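# Audited Matroid Bandit Optimization: Near-Optimal Sublinear Regret at Every Contamination Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study matroid bandits in which the learner sees the true total reward of its basis, while an adversary rewrites an $\epsilon$ fraction of each base arm's individual feedback. Existing robust algorithms use only the individual feedback, and their regret is linear in the horizon $T$. For $N$ base arms, rank $K\le N/2$ and $T=\widetilde\Omega(NK)$, we prove that the minimax regret is

$$\widetilde\Theta\Big(\sqrt{NKT}+\min\big\{\epsilon KT,\ K^{3/2}\sqrt{NT}\big\}\Big)\qquad\text{for every }\epsilon\in[0,1].$$

A single polynomial-time algorithm, AOMM, attains this bound on every matroid without knowing $\epsilon$. It thus has the semi-bandit rate when the individual feedback is honest and the full-bandit rate when that feedback is arbitrary. Its main component is a randomized audit that verifies the near-optimality of a basis at about $1/K$ of the regret needed to learn one. Our lower bound holds even when the corrupted values always add up to the true total.

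*Keywords:* Multi-Armed Bandits, Matroids, Adversarial Contamination, Verification.

## 1. Introduction

In matroid bandit optimization [2], a learner repeatedly selects a basis of a matroid, such as a spanning tree or a slate of advertisements, and collects the sum of the random rewards of its $K$ elements. It then sees two things: the *total* that it earned, and a *report* of each element's contribution.

These two signals are often not equally reliable. An advertiser knows its revenue, but third parties attribute that revenue to channels. A network operator may know the cost of a tree while relying on routers for the cost of each link. Honest reports are valuable, since they reduce the minimax regret from about $K^{3/2}\sqrt{NT}$ to $\sqrt{NKT}$ [3, 4]. Dishonest reports can steer the learner to a poor basis forever. Comparing their sum with the total is no protection, because an adversary can move credit from one element to another.

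This paper asks whether a learner can get the full benefit of honest reports while never doing much worse than if it had ignored them.

**Prior Arts.** Tao, Cheng, Dressler, Cai and Yu [1], building on [5, 6], studied matroid bandits with an $\epsilon$ fraction of corrupted reports. For known $\epsilon$ bounded away from $1/4$, their algorithm ROMM has regret $\widetilde O(\sqrt{NKT}+\epsilon KT)$, and they give a lower bound with the same linear term. Their protocol delivers the true total to the learner [1, Section 2.2 and Algorithm 2], but neither their algorithm nor their lower bound uses it. Other work on corrupted bandits [7, 8] has no reliable second signal.

If $\epsilon$ is known, one can choose in advance between a robust semi-bandit algorithm and a full-bandit algorithm. The difficulty lies in not knowing it. Given algorithms with regret bounds $R_0<R_1$, generic model selection [9] preserves the first bound at the price of inflating the second to about $R_1^2/R_0$. Here that is $K^{5/2}\sqrt{NT}$. For unstructured bandits, trade-offs of this kind are unavoidable [10].

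The closest positive result is due to Cutkosky, Dann, Das and Zhang [11]. They show that on the Euclidean ball a fixed hint for the best action can be exploited for free, by testing the hint and switching to a standard algorithm if it fails. We adopt this test-and-switch plan. Their test relies on the curvature of the ball, and does not apply to a matroid or to advice that an adversary supplies online. Cesa-Bianchi and Papini [12] combine totals with attribution that is partial but honest. The idea that verifying can be cheaper than learning appears in [13].

**Our Contributions.**

- We give an audit that tests, using untrusted reports, whether a basis is within $\Delta$ of optimal. When the reports are accurate, it adds regret $\widetilde O(NK^2/\Delta)$. Learning to the same accuracy from totals alone costs about $NK^3/\Delta$.
- We build from it the algorithm AOMM, which attains the rate in the abstract for all $\epsilon$ at once. For $2K\le N\le T$, its bound is never more than a constant times that of ROMM. It has no breakdown point, and its regret grows as $\widetilde O(\sqrt T)$ even at $\epsilon=1$.
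- We prove a matching lower bound, valid even for known $\epsilon$, on every matroid that is a disjoint union of two or more bases.
- We also treat totals measured with extra noise. Up to logarithmic factors, adaptation to $\epsilon$ is free exactly when the noise scale of the total is at most $K$. Exact totals always meet this condition.

## 2. Preliminaries

### 2.1. Combinatorial Optimization over a Matroid

Let $\mathcal M$ be a matroid of rank $K\ge1$ on a set $E$ of $N\ge2$ base arms, given by an independence oracle. For $z\in\mathbb R^E$, write $z(A)=\sum_{a\in A}z_a$. The greedy algorithm finds a basis that maximizes $z(A)$.

**Definition 1 (Exchange graph).** For a basis $B$, the graph $G(B)$ has vertex set $E$. It has an edge $(a,b)$ whenever $a\notin B$, $b\in B$, and $B-b+a$ is a basis.

### 2.2. Matroid Bandit Optimization

The reward vectors $x(1),\dots,x(T)$ are i.i.d. with unknown mean $\mu\in[0,1]^E$. Each $x_a(t)-\mu_a$ is $1$-sub-Gaussian, and the coordinates may be arbitrarily dependent. In round $t$ the learner plays a basis $A(t)$. It observes the total $r(t)=\sum_{a\in A(t)}x_a(t)$ and a report $y_a(t)$ for each $a\in A(t)$. Define

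$$\operatorname{gap}(A)=\mu(A^\star)-\mu(A),\qquad \mathcal R_T=\mathbb E\sum_{t=1}^T\operatorname{gap}(A(t)),$$

where $A^\star$ is an optimal basis. The **gain** of an edge $(a,b)$ of $G(B)$ is $\mu_a-\mu_b$.

The learner knows $T\ge 2$ and a number $s\ge\sqrt K$ such that the centered total of every basis is $s$-sub-Gaussian. By Hölder's inequality $s=K$ is always valid, and $s=\sqrt K$ is valid for independent arms. Our upper bounds also cover *noisy totals*, where independent centered noise is added to $r(t)$ and $s$ may exceed $K$.

Throughout, $L=\lceil10\ln(NT)\rceil$, and $C,C_0,C_1,C_2$ are universal constants. The value of $C$ may change between occurrences.

### 2.3. Contamination Model

The adversary knows the instance and the algorithm. It chooses the reports of round $t$ after seeing the entire past together with $A(t)$, $x(t)$ and $r(t)$. It has **level** $\epsilon\in[0,1]$ if, for every arm $a$ and every $n$,

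$$\text{at most }\epsilon n\text{ of the first }n\text{ reports of }a\text{ differ from the true rewards.}\tag{1}$$

The budget is counted in pulls of the arm, as in the analysis of [1]. Level $1$ imposes no restriction. Unlike [1], we do not let the adversary foresee the future: it knows neither future rewards nor coins that the learner has not yet tossed. The audit relies on this.

## 3. Audited Matroid Bandit Optimization Framework: AOMM

### 3.1. Matroid Bandit Optimization Framework

Let $n_a$ be the current number of reports of arm $a$. Let $w_a$ be their mean after each is clipped to $[-\sqrt{2L},1+\sqrt{2L}]$, with $w_a=0$ if $n_a=0$. Put

$$\rho_a=\sqrt{4L/(n_a+1)},\qquad \beta=4\epsilon\sqrt L.$$

The quantity $\beta$ is used only in the analysis.

Audited Optimistic Matroid Maximization (AOMM) runs the optimistic greedy rule of [2] on the reports and periodically audits the result. Its parameter $\Lambda$ sets the worst-case regret to order $\Lambda\sqrt T$.

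> **Algorithm 1: AOMM**
>
> **Input:** $\mathcal M$, $T$, $s$, $\Lambda$. All play stops after round $T$.
>
> For epochs $i=0,1,\dots$, set $\tau_i=4^i$ and $\Delta_i=\Lambda/\sqrt{\tau_i}$, and do the following.
>
> 1. *Explore.* For $\tau_i$ rounds, play a basis maximizing $w(A)+\rho(A)$. The *width* of such a round is $\rho(A(t))$. The round is *mature* if, at its start, $n_a+1>\tau_i/(2N)$ for all $a\in A(t)$. Let $B_i$ be the basis played in a mature round of least width.
> 2. *Audit.* If $\Delta_i<K$, run AUDIT$(B_i,\Delta_i)$. Raise the alarm if it rejects.
> 3. *Benchmark.* Play $B_i$ for $\tau_i$ rounds, and let $v_i$ be the mean of these totals.
>
> *Monitor.* After each round of an epoch $i\ge1$, raise the alarm if the sum of $v_{i-1}-r(t)$ over the epoch so far exceeds $2\Lambda\sqrt{\tau_i}$.
>
> *Alarm.* Once the alarm is raised, run the total-only algorithm of Lemma 6 for all remaining rounds.

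Each arm makes at most $\tau_i/(2N)$ rounds immature. At least half of the rounds in Step 1 are therefore mature, and $B_i$ is well defined.

Let $\mathcal G$ be the event that the following three statements hold.

- Every true reward is within $\sqrt{2L}$ of its mean.
- For all $a$ and $n$, if $a$ is pulled at least $n$ times, its first $n$ collected true rewards have an average within $\sqrt{2L/n}$ of $\mu_a$.
- For every interval $I$ of rounds,

$$\Big|\sum_{t\in I}\big(r(t)-\mu(A(t))\big)\Big|\le s\sqrt{2L|I|}.\tag{2}$$

**Lemma 1.** We have $\mathbb P(\mathcal G^c)\le(NT)^{-7}$. On $\mathcal G$, at all times and for every $a$,

$$|w_a-\mu_a|\le\rho_a+\beta.\tag{3}$$

*Proof of Lemma 1.* The event consists of at most $2NT+T^2$ inequalities. Each fails with probability at most $2e^{-L}$, by the sub-Gaussian Azuma inequality. This gives the first claim.

On $\mathcal G$, clipping leaves honest reports unchanged. A clipped corrupted report differs from the true reward by at most $1+2\sqrt{2L}\le4\sqrt L$. For $n_a\ge1$, (3) now follows from (1) and $\sqrt{2L/n_a}\le\rho_a$. For $n_a=0$ it is immediate. □

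### 3.2. Instantiation of the Audit

Totals can test a claimed gain to accuracy $\delta$ in about $s^2/\delta^2$ rounds. If the swap loses only $O(\delta)$ per round, the test costs $s^2/\delta$. To hide a gap $\Delta$ with lies of size $\delta$, the adversary needs about $\Delta/\delta$ of them. If there were only $N$ claims, testing $N\delta/\Delta$ random ones would expose a lie, at cost $Ns^2/\Delta$ for every scale $\delta$. This allocation across scales is Levin's work-investment strategy from property testing [14].

The exchange graph may, however, have order $NK$ edges, and sampling edges would lose the factor $K$ that we want to gain. We therefore replace the edges by $2N$ short paths, using Awerbuch's ball-growing argument [15].

**Lemma 2.** For any graph on $E$, one can compute in polynomial time a list of at most $2N$ paths, each with between $1$ and $L$ edges, that has the following property. Let $z\in\mathbb R^E$ and $\delta>0$, and let $M$ be a matching with $|z_a-z_b|>\delta$ on each edge. Then at least $|M|$ listed paths have endpoints $u,c$ with $|z_u-z_c|>\delta/2$.

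*Proof of Lemma 2.* While vertices remain, choose one of them, $c$, and let $U_h$ be the ball of radius $h$ around $c$ in the remaining graph. Take the least $h\ge0$ with $|U_{h+1}|\le2|U_h|$, so that $h\le\log_2N$. List a shortest path to $c$ from every vertex of $U_{h+1}\setminus\{c\}$, and delete $U_h$. The deleted sets are disjoint, so at most $2N$ paths are listed.

For an edge of $M$, consider the first step that deletes one of its endpoints. Both endpoints lie in that step's $U_{h+1}$. One of them, $u$, satisfies $|z_u-z_c|>\delta/2$. Then $u\neq c$, and a path from $u$ to $c$ is listed. Different edges of $M$ give different starting vertices, and hence different entries of the list. □

For $1/T\le\Delta<K$, let $\delta_j=2^{-j}$, and let $J$ be the least integer with $\delta_J\le\Delta/(4K)$. Then $\delta_J>\Delta/(8K)$ and $J+1\le L$. Set

$$m_j=\frac{4096L}{\delta_j^2},\qquad k_j=\Big\lceil\frac{16NL\delta_j}{\Delta}\Big\rceil,\qquad \ell_j=\Big\lceil\frac{512s^2L^3}{\delta_j^2}\Big\rceil.$$

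> **Algorithm 2: AUDIT$(B,\Delta)$**
>
> *Commit.* Set $G_0=G(B)$. For $j=0,\dots,J$:
>
> 1. Play $B$ for $m_j$ rounds. For each $a\notin B$ that has an edge in $G_j$, choose one such edge $(a,b)$ and play $B-b+a$ for $m_j$ rounds. Save the current vector $w$ as $w^j$.
> 2. Reject if some edge $(a,b)$ of $G_j$ has $w^j_a-w^j_b>\delta_j$.
> 3. Obtain $G_{j+1}$ from $G_j$ by deleting the edges with $w^j_a-w^j_b<-\delta_j$.
>
> *Check.* For each $j\le J$, draw $k_j$ independent uniform paths from the list that Lemma 2 gives for $G_j$, unless that list is empty. Then, for each drawn path, with level $j$ and endpoints $u,c$:
>
> 4. For each edge $(a,b)$ of the path, play $B-b+a$ for $\ell_j$ rounds and then $B$ for $\ell_j$ rounds. Estimate the gain by the difference of the two mean totals. Add these estimates with the appropriate signs to estimate $\mu_u-\mu_c$.
> 5. Reject if this estimate differs from $w^j_u-w^j_c$ by more than $\delta_j/4$.
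>
> Accept if no step rejected.

**Theorem 1 (Audit).** For any basis $B$ and any $1/T\le\Delta<K$, a call to AUDIT$(B,\Delta)$ has the following properties.

(a) It lasts at most $C_1NKs^2L^5/\Delta^2$ rounds.

(b) Against any adversary, the probability that $\mathcal G$ holds, $\operatorname{gap}(B)>\Delta$, and the audit accepts is at most $e^{-L}$.

(c) Suppose that $\mathcal G$ holds, $\beta\le\Delta/(256K)$, and every edge of $G(B)$ has gain at most $\Delta/(16K)$. Then the audit does not reject, and its rounds satisfy

$$\sum_t\big(\mu(B)-\mu(A(t))\big)_+\le C_1Ns^2L^6/\Delta.$$

*Proof of Theorem 1.* **(a)** Level $j$ uses at most $Nm_j+2Lk_j\ell_j$ rounds. The arguments of both ceilings are at least $1$, and $1/\delta_j\le8K/\Delta\le8s^2/\Delta$. Level $j$ therefore uses at most

$$\frac{CNs^2L^5}{\Delta\,\delta_j}\tag{4}$$

rounds. Summing with $\sum_j1/\delta_j\le16K/\Delta$ proves (a).

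For the other two parts, note that by (2) each mean total in Step 4 has error at most $s\sqrt{2L/\ell_j}\le\delta_j/(16L)$. Hence, on $\mathcal G$,

$$\text{every path estimate at level }j\text{ has error at most }\delta_j/8.\tag{5}$$

**(b)** Condition on the history up to the end of the commit stage. Assume that this stage did not reject and that $\operatorname{gap}(B)>\Delta$. By Lemma 5, $G(B)$ contains a matching of at most $K$ edges whose gains sum to $\operatorname{gap}(B)$. Discard the edges with gain at most $2\delta_J$. Since $2K\delta_J\le\Delta/2$, the remaining gains sum to more than $\Delta/2$.

Take a remaining edge $(a,b)$ with gain $g$, and let $0\le h\le J$ satisfy $2\delta_h<g\le4\delta_h$. Assign the edge to the largest level $j\le h$ at which it belongs to $G_j$. There are two cases.

- If $j=h$, then $w^j_a-w^j_b\le\delta_j$ because Step 2 did not reject, while $g>2\delta_j$.
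- If $j<h$, then $w^j_a-w^j_b<-\delta_j$ because Step 3 deleted the edge, while $g>0$.

In both cases $g\le4\delta_j$, and the vector $z^j=\mu-w^j$ satisfies $z^j_a-z^j_b>\delta_j$. The edges assigned to level $j$ form a matching $M_j$ of $G_j$, and

$$\sum_j\delta_j|M_j|>\Delta/8.$$

By Lemma 2, at least $|M_j|$ listed paths of level $j$ have $|z^j_u-z^j_c|>\delta_j/2$. If any such path is drawn, then by (5) the audit cannot accept on $\mathcal G$. The draws are independent of the conditioned history, so all such paths are missed with probability at most

$$\exp\Big(-\sum_j\frac{k_j|M_j|}{2N}\Big)\le\exp\Big(-\frac{8L}{\Delta}\sum_j\delta_j|M_j|\Big)\le e^{-L}.$$

**(c)** When $w^j$ is saved, every non-isolated vertex $a$ of $G_j$ has at least $m_j$ reports, so $\rho_a\le\delta_j/32$. Also $\beta\le\delta_J/32$. By (3),

$$|w^j_a-\mu_a|\le\delta_j/16.\tag{6}$$

True gains are at most $\delta_J/2$. The differences tested in Step 2 are therefore at most $\delta_j/2+\delta_j/8$, and Step 2 does not reject. By (5) and (6), neither does Step 5.

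Every edge of $G_j$ has gain at least $-3\delta_j$. For $j=0$ this holds because $\mu\in[0,1]^E$. For $j\ge1$ the edge survived level $j-1$, so by (6) its gain is at least $-\frac98\delta_{j-1}$. Each round of level $j$ thus loses at most $3\delta_j$ relative to $B$. Multiplying by (4) and summing over at most $L$ levels proves (c). □

### 3.3. Theoretical Learning Performance Guarantees

**Theorem 2 (Regret Upper Bound).** Let $\Lambda\ge C_0sL^3\sqrt{NK}$. AOMM runs in time polynomial in $N$ and $T$. For every matroid, every instance, every $\epsilon\in[0,1]$ and every adversary of level $\epsilon$,

$$\mathcal R_T\le C\min\Big\{\Lambda\sqrt T,\ \ \sqrt{NKTL}+\epsilon KT\sqrt L+\frac{Ns^2L^6\sqrt T}{\Lambda}\Big\}.$$

*Proof of Theorem 2.* The running time follows from the greedy algorithm and Lemmas 2 and 6. Take $C_0\ge192$ with $C_0^2\ge3C_1$.

By Theorem 1(a), the audit of epoch $i$ lasts at most $\tau_i$ rounds. A complete epoch therefore lasts between $2\tau_i$ and $3\tau_i$ rounds. Every epoch that starts has $\tau_i\le2T$, so there are at most $L$ epochs, and

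$$\Delta_i\ge\frac{\Lambda}{\sqrt{2T}}\ge\frac1T,\qquad\sum_i\sqrt{\tau_i}\le3\sqrt T,\qquad\sum_i\tau_i\le3T.\tag{7}$$

Let $\mathcal G'$ be the event that $\mathcal G$ holds and no audit accepts a basis $B_i$ with $\operatorname{gap}(B_i)>\Delta_i$. By Lemma 1 and Theorem 1(b), its complement contributes $O(1)$ to $\mathcal R_T$. We work on $\mathcal G'$.

Consider the first $n$ rounds of an epoch $i\ge1$. Let $R$ be the sum of their gaps, and let $Q$ be the sum tracked by the monitor. Apply (2) to these rounds and to the preceding benchmark. Since $n\le3\tau_i$, we get

$$\big|Q-R+n\operatorname{gap}(B_{i-1})\big|\le ns\sqrt{8L/\tau_i}+s\sqrt{2Ln}\le\Lambda\sqrt{\tau_i}.\tag{8}$$

**Arbitrary contamination.** If epoch $i\ge1$ starts, then $B_{i-1}$ was accepted or $\Delta_{i-1}\ge K$. In either case $\operatorname{gap}(B_{i-1})\le\Delta_{i-1}=2\Delta_i$. Before the last round played in the epoch, $Q\le2\Lambda\sqrt{\tau_i}$. By (8), the regret of the epoch is at most

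$$3\Lambda\sqrt{\tau_i}+6\tau_i\Delta_i+K\le10\Lambda\sqrt{\tau_i}.$$

Epoch $0$ costs at most $2K$. By (7), the regret up to the alarm is $O(\Lambda\sqrt T)$. The alarm time is a stopping time, and the algorithm that follows uses only fresh totals. By Lemma 6 it adds $O(sL^2\sqrt{NKT})$ in expectation. Hence $\mathcal R_T\le C\Lambda\sqrt T$.

If $\beta>\Lambda/(400K\sqrt T)$, then $\Lambda\sqrt T\le1600\,\epsilon KT\sqrt L$, and the second bound follows from the first.

**Small contamination.** Suppose instead that $\beta\le\Lambda/(400K\sqrt T)$. By (7), $\beta\le\Delta_i/(256K)$ in every epoch. Fix an epoch and drop its index.

In an exploration round, $A(t)$ maximizes $w(A)+\rho(A)$. Together with (3), this gives

$$\operatorname{gap}(A(t))\le2\rho(A(t))+2K\beta.$$

If arm $a$ is played $q_a$ times in these rounds, their widths sum to at most $\sum_a4\sqrt{Lq_a}\le4\sqrt{LNK\tau}$. At least half of the rounds are mature, so the selected round has width at most $8\sqrt{LNK/\tau}$. Both $\operatorname{gap}(B)$ and the average gap of the exploration rounds are therefore at most

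$$16\sqrt{LNK/\tau}+2K\beta.\tag{9}$$

Let $(a,b)$ be an edge of $G(B)$. In the selected round $w_a+\rho_a\le w_b+\rho_b$, and maturity gives $\rho_b\le\sqrt{8LN/\tau}$. Using (3) and $\Lambda\ge192K\sqrt{LN}$, we obtain

$$\mu_a-\mu_b\le2\rho_b+2\beta\le6\sqrt{LN/\tau}+2\beta\le\frac{\Delta}{16K}.$$

Theorem 1(c) applies, so the audit, if it is run, does not reject. With (9), it bounds the regret of the epoch by

$$48\sqrt{LNK\tau}+6K\beta\tau+\frac{C_1Ns^2L^6\sqrt\tau}{\Lambda}.\tag{10}$$

Each of these three terms is at most $\Lambda\sqrt\tau/3$. By (8), $Q\le2\Lambda\sqrt\tau$ throughout the epoch, so the monitor raises no alarm either. Summing (10) by means of (7) gives the second bound. □

**Corollary 1 (Main Result).** Let $\sqrt K\le s\le K$ and $\Lambda=C_0sL^6\sqrt{NK}$. Then, simultaneously for all $\epsilon\in[0,1]$,

$$\mathcal R_T\le C\Big(\sqrt{NKTL}+\min\big\{\epsilon KT\sqrt L,\ sL^6\sqrt{NKT}\big\}\Big).$$

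*Proof of Corollary 1.* The audit term in Theorem 2 equals $(s/K)\sqrt{NKT}/C_0$, which is at most $\sqrt{NKT}$. □

**Remark 1.** Up to logarithmic factors, there are three regimes. Contamination is free below $\epsilon=\sqrt{N/(KT)}$. Above that level the regret grows as $\epsilon KT$, until $\epsilon=s\sqrt{N/(KT)}$. Further contamination has no effect on the rate. The choice $s=K$ gives the bound in the abstract. For independent arms, the cap improves to $\widetilde O(K\sqrt{NT})$.

## 4. Lower Bounds

Let $E$ be the disjoint union of $m=N/K\ge2$ bases. Examples are balanced partition matroids, uniform matroids with $K\mid N$, and spanning trees of complete graphs of even order at least four. Fix $\sqrt K\le s\le K$ and $0<\delta\le1$.

Let $S$ contain each arm independently with probability $p=1/m$. Given $S$, the rewards are

$$x_a(t)=\delta\,\mathbf 1\{a\in S\}+\frac{\xi_a(t)+(s/K)Z(t)}{\sqrt2},\tag{11}$$

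where all $\xi_a(t)$ and $Z(t)$ are independent standard Gaussians. The use of shared noise follows [4]. Each arm has variance at most $1$, and each total has variance $(K+s^2)/2\le s^2$.

Fix a learner and a reporting rule for each $S$. Let $P_S$ denote the law of the observed history.

**Lemma 3.** Suppose that, for every $S$, adding $a$ to $S$ changes the conditional law of the observation in round $t$ by Kullback–Leibler divergence at most $\kappa_{t,a}$. Here $\kappa_{t,a}$ is a function of $A(t)$ and the observed past. If always $\sum_{t,a}\kappa_{t,a}\le N/64$, then the regret averaged over $S$ is at least $\delta KT/8$.

*Proof of Lemma 3.* The optimal value is $\delta\operatorname{rank}(S)$. As in matroid sampling arguments [16], reveal $S$ on one of the $m$ bases at a time. If the part revealed so far has rank $k$, then some $K-k$ elements of the next basis raise it to rank $K$, and each of them lies in $S$ with probability $p$. Therefore

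$$\mathbb E\operatorname{rank}(S)\ge K\big(1-(1-p)^m\big)\ge K(p+\tfrac14).$$

The last step is an equality for $m=2$, and follows from $1-1/e>\frac13+\frac14$ for $m\ge3$.

Let $d_a=\mathrm{TV}(P_{S-a},P_{S+a})$. Pinsker's inequality, the chain rule and $1-p\ge\frac12$ give

$$\mathbb E\,d_a^2\le\tfrac12\,\mathbb E\Big[\sum_t\kappa_{t,a}\,\Big|\,a\notin S\Big]\le\mathbb E\sum_t\kappa_{t,a}.$$

By Cauchy–Schwarz, $\sum_a\mathbb E\,d_a\le N/8$. Since $P_{S+a}(a\in A(t))\le P_S(a\in A(t))+d_a$,

$$\mathbb E|A(t)\cap S|=p\sum_a\mathbb E\,P_{S+a}(a\in A(t))\le pK+\frac{pN}8=K(p+\tfrac18).$$

Every round thus has average regret at least $\delta K/8$. □

The next lemma lets the adversary erase the differences between arms without changing their sum.

**Lemma 4.** Let $\Pi$ be the orthogonal projection of $\mathbb R^D$ onto the vectors with zero sum, and let $v$ be such a vector. There is a coupling of $u\sim\mathcal N(v,\Pi/2)$ and $u'\sim\mathcal N(0,\Pi/2)$ with $\mathbb P(u_a\ne u'_a)\le|v_a|$ for every $a\in D$.

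*Proof of Lemma 4.* By matching the positive part of $v$ to its negative part, write $v=\sum_ic_i(\mathbf 1_{a_i}-\mathbf 1_{b_i})$ with $c_i>0$. The coefficients of the terms that involve $a$ sum to $|v_a|$.

Remove these terms from the mean one at a time. At step $i$, the component of the current Gaussian vector along $(\mathbf 1_{a_i}-\mathbf 1_{b_i})/\sqrt2$ has variance $1/2$ and is independent of the orthogonal component. Lower its mean by $\sqrt2c_i$ using a maximal coupling. This alters only the coordinates $a_i$ and $b_i$, and does so with probability at most $c_i\sqrt{2/\pi}\le c_i$. A union bound over the steps proves the claim. □

**Theorem 3 (Instance-Independent Lower Bound).** Let $\mathcal M$ and $s$ be as above, let $T\ge s^2NL^2/K$, and let $\epsilon\in[0,1]$. For every learner, even one that knows $\epsilon$, there are an instance with exact totals and an adversary of level $\epsilon$ such that

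$$\mathcal R_T\ge\frac1{640}\Big(\sqrt{NKT}+\min\big\{\epsilon KT,\ s\sqrt{NKT}\big\}\Big).$$

The reports of this adversary sum to $r(t)$ in every round.

*Proof of Theorem 3.* **Honest reports.** The covariance in (11) dominates $I/2$, so we may take $\kappa_{t,a}=\delta^2\mathbf 1\{a\in A(t)\}$. With $\delta=\frac18\sqrt{N/(KT)}$, Lemma 3 gives regret at least $\sqrt{NKT}/64$.

**The adversary.** Now let $\epsilon>0$, and set

$$\delta=\tfrac1{20}\min\big\{\epsilon,\ s\sqrt{N/(KT)}\big\},\qquad n_0=\lceil L/\epsilon\rceil.$$

We first describe a reporting rule that ignores the budget. In a given round, let $F\subseteq A(t)$ consist of the arms pulled fewer than $n_0$ times before, and let $D=A(t)\setminus F$. The arms in $F$ are reported truthfully.

If $D\ne\emptyset$, write $x_D=\bar x\mathbf 1+u$, where $\bar x$ is the average of the coordinates of $x_D$. Then $u\sim\mathcal N(\Pi\mu_D,\Pi/2)$, and $u$ is independent of $(x_F,\bar x)$. Draw $u'$ given $u$ from the coupling of Lemma 4, and report $y_D=\bar x\mathbf 1+u'$. This preserves the sum and alters each arm with conditional probability at most $\delta$.

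**Information.** The vector $u'$ is independent of $(x_F,\bar x)$, and its law does not depend on $S$. Only the Gaussian vector $(x_F,\bar x)$ therefore contributes to the divergences. Arms outside $A(t)$ contribute nothing.

- If $F=\emptyset$, adding an arm of $A(t)$ to $S$ shifts $\bar x$ by $\delta/K$, while $\operatorname{Var}(\bar x)\ge s^2/(2K^2)$. The divergences of the round sum to at most $K\delta^2/s^2$.
- If $F\ne\emptyset$, the covariance dominates $\frac12\operatorname{diag}(1,\dots,1,1/|D|)$, with the last entry absent if $D=\emptyset$. Each arm in $F$ contributes at most $\delta^2$, and each arm in $D$ at most $\delta^2/|D|$. The sum is at most $2\delta^2|F|$.

Over all rounds, the sizes of $F$ sum to at most $Nn_0\le2NL/\epsilon$. The assumption on $T$ gives $\delta\le1/(20L)$, and hence $\delta^2\le\epsilon/(400L)$. Consequently,

$$\sum_{t,a}\kappa_{t,a}\le\frac{\delta^2KT}{s^2}+\frac{4\delta^2NL}{\epsilon}\le\frac N{400}+\frac N{100}<\frac N{64}.$$

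By Lemma 3, the average regret under this rule is at least $\delta KT/8$.

**Budget.** Fix an arm, and let $X_n$ count the altered reports among its first $n$. The process $\exp(X_n-2\delta n)$, stopped at the arm's last pull, is a supermartingale. A violation of (1) requires $n>n_0$, and then $X_n-2\delta n>\epsilon n/2\ge L/2$. By Ville's inequality and a union bound, some arm has a violation with probability at most $Ne^{-L/2}\le1/16$.

Let the actual adversary follow the rule until the first round in which it would violate (1), and report truthfully from that round on. This adversary has level $\epsilon$. The two runs can be coupled to differ with probability at most $1/16$, and no run has regret above $\delta KT$. Some $S$ therefore has regret at least

$$\frac{\delta KT}{16}=\frac1{320}\min\big\{\epsilon KT,\ s\sqrt{NKT}\big\}.$$

The larger of our two lower bounds is at least their average, which proves the theorem. □

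**Remark 2.** Corollary 1 and Theorem 3 match up to logarithmic factors. If $N\ge2K$ is not a multiple of $K$, one adds loops to the matroid, which changes only the constant.

Finally, we show that the audit term in Theorem 2 cannot be removed when totals are noisy. The proof is a standard change of measure, in the spirit of [10, 11].

**Theorem 4 (Price of Verification).** Consider the partition matroid that selects one arm from each of $K$ blocks of size $N/K\ge2$, with noisy totals and any $s\ge\sqrt K$. Suppose that a learner has regret at most $R\le T/16$ on every instance against every adversary. Then on some instance with honest reports,

$$\mathcal R_T\ge\frac{(N-K)s^2T}{64R}.$$

*Proof of Theorem 4.* Let $\delta=8R/T\le1/2$. In each block, give one arm mean $1/2$ and the others mean $1/2-\delta$. The rewards are independent Gaussians of variance $1/2$, and the total carries additional $\mathcal N(0,s^2/2)$ noise. Let $P$ be the law of the history under honest reports.

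For a suboptimal arm $a$, let $P_a$ be the law when $\mu_a=1/2+\delta$ and the adversary subtracts $2\delta$ from every report of $a$. Given the action, the reports have the same law in both cases. The difference between the total and the sum of the reports is independent of them, and it shifts by $2\delta$ when $a$ is played. If $T_a$ counts the pulls of $a$, then

$$\mathrm{KL}(P\,\|\,P_a)=4\delta^2\,\mathbb E_P[T_a]/s^2.$$

The regret guarantee and Markov's inequality give $P(T_a>T/2)\le\frac14$ and $P_a(T_a\le T/2)\le\frac14$. By Pinsker's inequality the divergence is at least $\frac12$, so $\mathbb E_P[T_a]\ge s^2/(8\delta^2)$. Summing $\delta\,\mathbb E_P[T_a]$ over the $N-K$ suboptimal arms proves the claim. □

**Remark 3.** For $R$ of order $\Lambda\sqrt T$ and large $T$, this matches the audit term of Theorem 2 up to logarithmic factors. In particular, a learner that keeps the rate $\widetilde O(s\sqrt{NKT})$ under arbitrary reports must pay $\widetilde\Omega((s/K)\sqrt{NKT})$ under honest ones. The condition $s\le K$ in Corollary 1 is therefore sharp up to logarithmic factors.

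## 5. Conclusion

We determined, up to logarithmic factors, the minimax regret of contaminated matroid bandits when the total reward is observed. Linear regret is avoidable at every contamination level, and a polynomial-time learner attains the optimal rate without knowing that level. The reason is that a suboptimal basis has a matching of improving swaps, so any attempt to conceal its gap can be caught by a few random tests.

We have not optimized the logarithmic factors. It remains open whether the same adaptation is possible for paths and matchings, where an improvement need not split into single swaps, or against an adversary that knows the learner's future coins.

## Appendix A. Useful Facts for (Matroid) Bandits

**Lemma 5 (Brualdi [17]).** For any two bases $A$ and $B$, there is a bijection $\pi:A\setminus B\to B\setminus A$ such that $B-\pi(a)+a$ is a basis for every $a\in A\setminus B$.

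The rate in the next lemma is classical for algorithms that enumerate all bases [18, Chapter 22]. We give a proof only to obtain polynomial running time. It follows the Gaussian-width approach to experimental design of [19].

**Lemma 6 (Total-Only Algorithm).** There is an algorithm that ignores the reports, runs in time polynomial in $N$ and $T$, and has expected regret at most $CsL^2\sqrt{NKT}$ over any number of rounds up to $T$.

*Proof of Lemma 6.* Identify bases with their indicator vectors, write $\|A\|_{V^{-1}}^2=A^\top V^{-1}A$, and let $\lambda=C_2s\sqrt L$ with $C_2$ large.

**Algorithm.** Start with $\theta=0$. In phase $k=0,\dots,L-1$, put

$$\Gamma=K2^{-k},\qquad u(A)=\Gamma+\max_{A'}\theta(A')-\theta(A).$$

Begin with $V=I/N$ and an empty list. Repeatedly draw $g\sim\mathcal N(0,V^{-1})$ and greedily find a basis $A$ maximizing $\lambda g(A)-u(A)$. If the maximum is positive, append $A$ to the list and add $AA^\top$ to $V$. Stop after $4L$ consecutive draws that append nothing, or when the list has length $T$.

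Play the listed bases $A_i$, observe their totals $r_i$, and replace $\theta$ by $\theta'=V^{-1}\sum_iA_ir_i$. After the last phase, keep playing a basis that maximizes $\theta$. There are $O(TL^2)$ draws in all.

**Accuracy.** We show by induction that, with high probability, every phase starts with

$$\tfrac12\operatorname{gap}(A)\le u(A)\le\tfrac32\operatorname{gap}(A)+2\Gamma\qquad\text{for all bases }A.\tag{12}$$

This holds for $k=0$. A phase whose list reaches length $T$ exhausts the horizon, so consider one that stops by the other rule.

If a draw appends a basis with probability above $1/4$ at the current $V$, the chance of stopping at that $V$ is at most $(3/4)^{4L}\le e^{-L}$. We may therefore assume that, at the final $V$, the event that $\lambda g(A)\le u(A)$ for all $A$ has probability at least $3/4$. By the symmetry of $g$, the set

$$U=\{\pm\lambda V^{-1/2}A/u(A):A\text{ a basis}\}$$

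satisfies the hypothesis of Lemma 8.

Put $z=V^{-1/2}\sum_iA_i(r_i-\mu(A_i))$. The list is fixed before it is played, and $\sum_iA_iA_i^\top\preceq V$. Hence each $\langle v,z\rangle$ is $s\|v\|$-sub-Gaussian. Moreover,

$$V^{1/2}(\theta'-\mu)=z-V^{-1/2}\mu/N,\qquad\|V^{-1/2}\mu/N\|\le1.$$

By Lemma 8, with probability at least $1-e^{-L}$, all bases satisfy

$$|\theta'(A)-\mu(A)|\le\frac{Cs\sqrt L+3/2}{\lambda}\,u(A)\le\frac{u(A)}8\le\frac3{16}\operatorname{gap}(A)+\frac\Gamma4.$$

It follows that $|\max_A\theta'(A)-\mu(A^\star)|\le\Gamma/4$. The gap of $A$ computed from $\theta'$ thus has error at most $\frac3{16}\operatorname{gap}(A)+\Gamma/2$. This gives (12) with $\Gamma/2$ in place of $\Gamma$.

**Regret.** There are at most $N^K$ bases. With probability at least $1-e^{-L}$, a draw therefore satisfies $g(A)\le2\sqrt{KL}\,\|A\|_{V^{-1}}$ for all $A$. Also $u(A)\le4K\le2\lambda\sqrt{KL}$ by (12). At the moment it is appended, each basis then satisfies

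$$u(A)\le2\lambda\sqrt{KL}\,\min\{1,\|A\|_{V^{-1}}\}.$$

The trace of $V$ is at most $1+KT$, so Lemma 7 gives

$$\sum_iu(A_i)^2\le8\lambda^2KLN\ln(1+KT)\le8\lambda^2NKL^2.$$

By (12) and Cauchy–Schwarz, $n$ rounds of a phase cost at most $6\lambda L\sqrt{NKn}$. The $L$ phases together cost at most $6\lambda L^{3/2}\sqrt{NKT}$. The final basis has gap at most $2K2^{-L}\le2/T$. The excluded events have total probability $O(TL^2e^{-L})$ and contribute $O(1)$. □

## Appendix B. Probability and Statistics Tools

**Lemma 7 (Elliptical Potential [20, Lemma 11]).** If $V_0\succ0$ and $V_i=V_{i-1}+A_iA_i^\top$, then

$$\sum_{i=1}^n\min\{1,A_i^\top V_{i-1}^{-1}A_i\}\le2\ln\frac{\det V_n}{\det V_0}.$$

**Lemma 8 (Sub-Gaussian Comparison).** Let $U=-U$ be a finite subset of $\mathbb R^N$, and let $\gamma$ be a standard Gaussian vector. Suppose that $Y=\max_{v\in U}\langle v,\gamma\rangle$ satisfies $\mathbb P(Y\le1)\ge1/2$. Then $\|v\|\le3/2$ on $U$. Moreover, if $\langle v,z\rangle$ is $s\|v\|$-sub-Gaussian for every $v\in\mathbb R^N$, then $\max_{v\in U}\langle v,z\rangle\le Cs\sqrt L$ with probability at least $1-e^{-L}$.

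*Proof of Lemma 8.* The first claim holds because the median of $|\mathcal N(0,1)|$ exceeds $2/3$. Thus $Y$ is a $\frac32$-Lipschitz function of $\gamma$, and its standard deviation is at most $3/2$. It has a median at most $1$, so $\mathbb EY\le5/2$.

The tail form of Talagrand's majorizing measure theorem [21, Theorem 4.1] states that, for such $z$ and any $t\ge0$, with probability at least $1-e^{-t^2}$,

$$\max_{v,v'\in U}|\langle v-v',z\rangle|\le Cs\,(\mathbb EY+t\operatorname{diam}U).$$

Take $t=\sqrt L$ and $v'=-v$. □
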